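# Stability Conditions for Learning at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In the general learning setting, a problem is learnable exactly when it has a stable asymptotic empirical risk minimizer (AERM). The known proofs of necessity lose a polynomial factor: from a learner with rate $m^{-1/2}$ they obtain a stable AERM with rate $m^{-1/3}$ at best. We determine when this loss is real. We show that resampling turns any learner into an AERM that is leave-one-out stable at the learner's own rate, up to constant factors. Both properties hold on every dataset, with stability averaged over the held-out point. Consequently, for proper (possibly randomized) learners and any bounded loss, agnostic transductive learning is no harder than agnostic PAC learning. For improper learners we show that this fails already for the squared loss, and that the known $1/\epsilon$ overhead is tight in general. This answers a question of Dughmi, Kalayci and York for general bounded losses. Finally, we show that $m^{-1/3}$ is optimal for the worst-case notions of stability. For uniform stability this holds even on a problem with uniform convergence at rate $m^{-1/2}$.

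## 1 Introduction

We work in the General Setting of Learning (Vapnik, 1995). A problem consists of hypotheses $\mathcal H$, data points $\mathcal Z$ and a loss $f:\mathcal H\times\mathcal Z\to[0,1]$. An algorithm maps a dataset $S=(z_1,\dots,z_m)$ to a distribution $\mathbf A(S)$ over $\mathcal H$, and $f(\mathbf A(S),z)$ denotes its expected loss. We write
$$F(h)=\mathbb E_{z\sim\mathcal D}f(h,z),\qquad F_S(h)=\frac1m\sum_{i=1}^m f(h,z_i).$$
The goal is to make the excess risk $\mathbb E_{S\sim \mathcal D^m}F(\mathbf A(S))-\inf_hF(h)$ small for every distribution $\mathcal D$.

Shalev-Shwartz et al. (2009, 2010) showed that this is possible if and only if some stable algorithm nearly minimizes $F_S$. Their characterization does not preserve rates. From a learner with excess risk $\epsilon(m)$, it produces a stable algorithm whose guarantee is of order $\epsilon(m^{1/4})+m^{-1/2}$. Subsampling improves this to
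$$\min_k\ \{\epsilon(k)+k/m\},\tag{1}$$
which is $m^{-1/3}$ when $\epsilon(m)=m^{-1/2}$. Better bounds are known in special cases, such as convex Lipschitz problems in Hilbert space (Shalev-Shwartz et al., 2010) and VC classes (Dagan and Feldman, 2020). We know of no general improvement on (1). We ask whether stability can account for the rate at which a problem is learnable.

The same gap appears in an open problem about transductive learning. There an adversary fixes $S$, one point is held out at random, and the learner competes with the best hypothesis on all of $S$. The bound (1) converts a PAC learner into a transductive one with $1/\epsilon$ times as many samples (Asilis et al., 2024). Dughmi, Kalayci and York (2025) removed this factor for binary classification and asked whether the two models are equivalent more broadly.

Our stability condition is a variant of that of Ross and Bagnell (2011). They showed how to analyze a batch algorithm on adversarial data through two properties that hold on every dataset: near-optimality of its empirical risk, and stability of its loss *at the held-out point only*. They obtain the second property from strong convexity. We show that, once it is averaged over the held-out point, both properties can be extracted from any learner with no loss in rate. This gives a positive answer to both questions in the general learning setting. We also show that the result fails if the average is replaced by a maximum, or if the learner may output hypotheses outside $\mathcal H$.

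We first review the batch notions of stability and their known rates. We then prove the main result and apply it to transductive learning and to randomly ordered sequences. Next we give examples showing that subsampling is optimal for the worst-case notions. We end with open questions.

## 2 Stability and Its Rates in the Batch Setting

A rate is a non-increasing sequence that tends to 0. We write $S^{\backslash i}$ for $S$ with $z_i$ deleted, and $S^{i\leftarrow z}$ for $S$ with $z_i$ replaced by $z$. An algorithm is symmetric if it ignores the order of the data.

**Definition 2.1** (Shalev-Shwartz et al., 2010). An algorithm $\mathbf A$ is:

- **universally consistent** at rate $\epsilon_{\rm cons}$ if its excess risk is at most $\epsilon_{\rm cons}(m)$ for every $\mathcal D$;
- an **always AERM** at rate $\epsilon_{\rm erm}$ if $F_S(\mathbf A(S))-\inf_hF_S(h)\le\epsilon_{\rm erm}(m)$ for every $S$ of size $m$;
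- a **universal AERM** if the last inequality holds in expectation over $S\sim\mathcal D^m$ for every $\mathcal D$.

### 2.1 Leave-One-Out Stability

Let $\Delta_i(S)=f(\mathbf A(S^{\backslash i}),z_i)-f(\mathbf A(S),z_i)$.

**Definition 2.2** (Shalev-Shwartz et al., 2009). $\mathbf A$ is **uniform-LOO stable** at rate $\epsilon_{\rm loo}$ if $|\Delta_i(S)|\le\epsilon_{\rm loo}(m)$ for all $S$ and $i$. It is **universally all-i-LOO stable** if $\mathbb E_{S\sim\mathcal D^m}|\Delta_i(S)|\le\epsilon_{\rm loo}(m)$ for all $\mathcal D$ and $i$.

The second notion implies the remaining LOO notions of that paper, which also average over $i$. Since $\mathbb E f(\mathbf A(S^{\backslash i}),z_i)$ is the risk with $m-1$ samples, a universal AERM that is stable in either sense satisfies
$$\epsilon_{\rm cons}(m-1)\le\epsilon_{\rm erm}(m)+\epsilon_{\rm loo}(m).\tag{2}$$

### 2.2 Stability at Every Test Point

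**Definition 2.3** (Bousquet and Elisseeff, 2002). $\mathbf A$ is **uniformly stable** at rate $\gamma$ if $|f(\mathbf A(S^{\backslash i}),z)-f(\mathbf A(S),z)|\le\gamma(m)$ for all $S$, $i$ and $z$.

**Definition 2.4** (Shalev-Shwartz et al., 2010). $\mathbf A$ is **uniform-RO stable** at rate $\epsilon_{\rm ro}$ if, for all $S$, $z_1',\dots,z_m'$ and $z$,
$$\frac1m\sum_{i=1}^m|f(\mathbf A(S^{i\leftarrow z_i'}),z)-f(\mathbf A(S),z)|\le\epsilon_{\rm ro}(m).$$

Uniform stability implies uniform-LOO stability at the same rate, and uniform-RO stability at twice the rate.

**Theorem 2.5** (Shalev-Shwartz et al., 2010). *A uniform-RO stable universal AERM is universally consistent at rate $\epsilon_{\rm erm}+\epsilon_{\rm ro}$. Conversely, a problem learnable at rate $\epsilon$ has such an algorithm with $\epsilon_{\rm erm}(m)+\epsilon_{\rm ro}(m)=O(\epsilon(m^{1/4})+m^{-1/2})$.*

We record the standard subsampling argument for the rate that our lower bounds address.

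**Proposition 2.6.** *A problem learnable at rate $O(m^{-1/2})$ has a uniformly stable always AERM with both rates $O(m^{-1/3})$.*

*Proof.* Let $k=\lceil Um^{2/3}\rceil$, with $U$ uniform on $[1,2]$. Run the learner on $k$ points drawn from $S$ with replacement. Consistency under the uniform distribution on $S$ gives the AERM rate.

Given $k$, index $i$ is drawn with probability at most $k/m$. If it is not drawn, the sample is distributed as $k$ draws from $S^{\backslash i}$. Finally, the laws of $k$ for sizes $m$ and $m-1$ differ by $O(1/m)$ in total variation. ∎

## 3 A Necessary Stability Condition at the Optimal Rate

The online stability of Ross and Bagnell (2011) bounds $|\Delta_m(S)|$ on every dataset. We keep the requirement on every dataset, but let the held-out point be chosen at random.

**Definition 3.1.** $\mathbf A$ is **always LOO stable** at rate $\epsilon_{\rm loo}$ if, for every $S$ of size $m$,
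$$\frac1m\sum_{i=1}^m|\Delta_i(S)|\le\epsilon_{\rm loo}(m).$$

For symmetric algorithms this implies universal all-i-LOO stability at the same rate.

Given a learner $\mathbf L$, define an algorithm $\mathbf B$ as follows.

1. Draw independent counts $K_1,\dots,K_m$ with $\Pr(K_i=k)=2^{-k-1}$ for $k\ge0$.
2. List $K_i$ copies of each $z_i$, in uniformly random order.
3. Run $\mathbf L$ on the list.

This is bagging (Breiman, 1996) with the Bayesian bootstrap (Rubin, 1981). It calls $\mathbf L$ once, on a list of expected length $m$. We now state our main result.

**Theorem 3.2.** *Let $\mathbf L$ be universally consistent at rate $\epsilon$, and put*
$$\bar\epsilon(m)=\epsilon(\lceil m/2\rceil)+e^{-m/12}.$$
*Then $\mathbf B$ is symmetric, is an always AERM at rate $4\bar\epsilon$, and is always LOO stable at rate $6\bar\epsilon$.*

Together with (2), this shows that the best learning rate equals the best rate certified by LOO stability, up to absolute constants in the rate and the sample size and an exponentially small term. The theorem assumes neither convexity nor uniform convergence, and it applies to problems on which empirical risk minimization fails.

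Soloff, Barber and Willett (2024) showed that bagging stabilizes any bounded algorithm at a *fixed* test point. That does not control $\Delta_i$, whose test point changes with $i$. For instance, a bagged learner that memorizes its input can have every $\Delta_i$ of constant size. Our proof has to use the accuracy of $\mathbf L$.

### 3.1 Detailed Analysis

Fix $S$. Let $f_i=f_i(K)$ be the expected loss of $\mathbf B(S)$ at $z_i$ given the counts $K=(K_1,\dots,K_m)$. Let $s_i=1$ if $K_i\ge1$ and $s_i=-1$ otherwise, so that $s_i$ is a uniform sign. Define
$$a_i=\mathbb E[f_i],\qquad b_i=\mathbb E[(K_i-1)f_i],\qquad c_i=\mathbb E[s_if_i],\qquad d_i=\max\{-b_i,|c_i|\}.$$
Conditioned on $K_i=0$, the algorithm behaves exactly as it does on $S^{\backslash i}$. Hence
$$f(\mathbf B(S),z_i)=a_i,\qquad f(\mathbf B(S^{\backslash i}),z_i)=\mathbb E[(1-s_i)f_i]=a_i-c_i.\tag{3}$$

For $w\in\mathbb R_+^m$ let $\phi(w)=\inf_{h\in\mathcal H}\sum_iw_if(h,z_i)$. Let $\Phi=\mathbb E\phi(W)$, where $W$ has independent exponential coordinates of mean 1. We will couple such a vector to $K$ in two ways. The first coupling uses the accuracy of $\mathbf L$.

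**Lemma 3.3.** $\displaystyle\sum_{i}\Big(a_i+\frac{b_i}2\Big)\le\Phi+m\bar\epsilon(m)$.

*Proof.* Draw $W$ first. Given $W$, let the $K_i$ be independent Poisson variables with means $W_i$. Then
$$\Pr(K_i=k)=\int_0^\infty e^{-2w}\frac{w^k}{k!}\,dw=2^{-k-1},\qquad \mathbb E[W_i\mid K]=\frac{K_i+1}2 .$$
So the counts have the required law, and $\mathbb E[W_if_i]=a_i+b_i/2$.

Put $|W|=\sum_iW_i$ and $N=\sum_iK_i$. Given $W$ and $N$, the shuffled list is an i.i.d. sample of size $N$ from the distribution $\sum_i(W_i/|W|)\delta_{z_i}$. Consistency of $\mathbf L$ under this distribution gives
$$\mathbb E\Big[\sum_iW_if_i\ \Big|\ W,N\Big]\le\phi(W)+|W|\min\{1,\epsilon(N)\}.$$
We have $\mathbb E|W|=m$ and $\mathbb E[|W|\mid K]=(m+N)/2$. So the last term has expectation at most $m\epsilon(\lceil m/2\rceil)+m\Pr(N<m/2)$. Since $\mathbb E(2/3)^{K_i}=3/4$, Markov's inequality gives
$$\Pr(N<m/2)\le(3/4)^m(3/2)^{m/2}=(27/32)^{m/2}\le e^{-m/12}.\qquad∎$$

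The second coupling uses only that the output is a distribution over $\mathcal H$.

**Lemma 3.4.** $\displaystyle\Phi\le\sum_i(a_i-d_i\ln2)$.

*Proof.* For each value of $K$, the numbers $f_1(K),\dots,f_m(K)$ are the losses of a single distribution over $\mathcal H$. Thus $\phi(w)\le\sum_iw_if_i(K)$ for all $w$ and $K$. It follows that
$$\Phi\le\sum_i\mathbb E[W_if_i]\tag{4}$$
under *every* coupling of $W$ and $K$.

We make the pairs $(W_i,K_i)$ independent, so that $\mathbb E[W_i\mid K]=\mathbb E[W_i\mid K_i]$. Each pair is coupled in one of three ways.

1. Let $K_i=\lfloor W_i/\ln2\rfloor$, which has the required law. By memorylessness, $W_i-K_i\ln 2$ is independent of $K_i$. Both $W_i$ and $K_i$ have mean 1, so $\mathbb E[W_i\mid K_i]=1+(K_i-1)\ln2$. Hence $\mathbb E[W_if_i]=a_i+b_i\ln2$.
2. Given $K_i$, draw $W_i$ from the exponential law conditioned to lie above its median $\ln 2$ if $s_i=1$, and below it otherwise. Then $W_i$ is exponential and $\mathbb E[W_i\mid K_i]=1+s_i\ln2$. Hence $\mathbb E[W_if_i]=a_i+c_i\ln2$.
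3. Exchange "above" and "below" in the second coupling. Then $\mathbb E[W_if_i]=a_i-c_i\ln2$.

For each $i$, choose the coupling with the smallest value, which is $a_i-d_i\ln2$. The choice is deterministic, because $b_i$ and $c_i$ depend only on $S$ and $\mathbf L$. Now apply (4). ∎

*Proof of Theorem 3.2.* Symmetry holds by construction. Since $b_i\ge-d_i$, the two lemmas give
$$\sum_i\Big(a_i-\frac{d_i}2\Big)\le\Phi+m\bar\epsilon(m)\le\sum_i(a_i-d_i\ln2)+m\bar\epsilon(m).\tag{5}$$
Therefore
$$\sum_id_i\le\frac{m\bar\epsilon(m)}{\ln2-1/2}\le6m\bar\epsilon(m).$$
By (3), $|\Delta_i(S)|=|c_i|\le d_i$, which proves stability.

The first inequality in (5) now yields $\sum_ia_i\le\Phi+4m\bar\epsilon(m)$. Since $\phi$ is concave, $\Phi\le\phi(1,\dots,1)=m\inf_hF_S(h)$. This proves the AERM rate. ∎

## 4 Transductive Learning and Random Arrival Order

### 4.1 Proper Learners

**Definition 4.1.** $\mathbf A$ has **transductive error** $\tau(m)$ if, for every $S$ of size $m$,
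$$\frac1m\sum_{i=1}^mf(\mathbf A(S^{\backslash i}),z_i)-\inf_{h\in\mathcal H}F_S(h)\le\tau(m).$$

In supervised problems a transductive learner is also shown the held-out input. Our algorithm does not need it, and our lower bound allows it. In the related **random-order** online model, an adversary fixes $S$ and its points arrive in uniformly random order.

The next lemma parallels the regret decomposition of Ross and Bagnell (2011) in these models. The averaging step also appears in Kotłowski et al. (2017) and Dong and Yoshida (2023).

**Lemma 4.2.** *A symmetric, always LOO stable, always AERM has transductive error $\tau(m)=\epsilon_{\rm loo}(m)+\epsilon_{\rm erm}(m)$. Its expected regret in random order is at most $\sum_{t=1}^m\tau(t)$.*

*Proof.* Write $f(\mathbf A(S^{\backslash i}),z_i)=\Delta_i(S)+f(\mathbf A(S),z_i)$ and average over $i$. This proves the first claim.

For the second, let $S_t$ consist of the first $t$ arrivals. Given which points these are, the last arrival is uniform among them. So for any fixed $h$, the expected loss of $\mathbf A(S_{t-1})$ in round $t$ is at most $\mathbb EF_{S_t}(h)+\tau(t)=F_S(h)+\tau(t)$. Sum over $t$. ∎

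**Theorem 4.3.** *If a problem is learnable at rate $\epsilon$, then:*

1. *$\mathbf B$ has transductive error $10\bar\epsilon(m)$;*
2. *$\mathbf B$ has expected regret at most $20\sum_{t=1}^m\epsilon(t)+120$ in random order;*
3. *for every $\mathcal D$, $\ 0\le\inf_hF(h)-\mathbb E\inf_hF_S(h)\le10\bar\epsilon(m)$.*

*Conversely, an algorithm with transductive error $\tau$ has excess risk at most $\tau(m+1)$ with $m$ samples.*

*Proof.* Claims 1 and 2 follow from Theorem 3.2 and Lemma 4.2, using $\sum_{t\ge1}e^{-t/12}\le12$. For any $\mathbf A$ with transductive error $\tau$, taking expectations in Definition 4.1 gives
$$\inf_hF(h)\le\mathbb EF(\mathbf A(S^{\backslash m}))\le\mathbb E\inf_hF_S(h)+\tau(m)\le\inf_hF(h)+\tau(m).$$
This proves claim 3 and the converse. ∎

Thus, for proper randomized learners and every bounded loss, the agnostic PAC and transductive models have the same rates up to constants. Claim 3 also shows that the optimal empirical risk approaches the optimal risk, in expectation, as fast as the problem can be learned.

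### 4.2 Improper Learners

Lemma 3.4 uses that the learner's output competes within $\mathcal H$. The following example shows that this is essential. Small cubes of this kind are familiar from lower bounds for misspecified regression (Rakhlin et al., 2017).

**Example 4.4.** *Let $0<\rho<1$. Let $\mathcal H$ contain all functions from $\{1,\dots,n\}$ to $[-\rho,\rho]$, and allow learners to predict anywhere in $[-1,1]$. Consider*

*(a) the loss $|\hat y-y|/2$ with labels in $\{-1,1\}$, or*

*(b) the loss $(\hat y-y)^2/4$ with labels in $[-1,1]$.*

*In both cases, every learner has transductive error at least $\rho/4$ for every $m\le n$. However, for $\rho^2n\le m\le n$ there is a learner whose risk exceeds $\inf_{h\in\mathcal H}F(h)$, with probability at least $1-\delta$, by at most*
$$\text{(a)}\quad\frac{\rho^2n}m+\sqrt{\frac2{m\delta}},\qquad\qquad\text{(b)}\quad\Big(\frac{\rho^2n}m\Big)^{2/3}+\sqrt{\frac2{m\delta}}.$$

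*Proof.* Take $m$ distinct inputs with independent uniform signs as labels. The expected held-out loss is at least $1/2$ in (a) and $1/4$ in (b). The hypothesis $h(x_i)=\rho y_i$ has loss $(1-\rho)/2$ and $(1-\rho)^2/4$ respectively. This proves the lower bound.

Now fix a distribution. Let $p_x$ be the mass of $x$, let $\mu_x=\mathbb E[y\mid x]$, and let $\beta=\sum_xp_x|\mu_x|$. Let $g(x)$ be the average label observed at $x$, or 0 if $x$ is unseen. The correlation of $g$ with the label is $\theta=\sum_xp_x\mu_xg(x)$. By Cauchy–Schwarz,
$$\mathbb E\theta=\sum_xp_x\mu_x^2\big(1-(1-p_x)^m\big)\ge\frac12\sum_xp_x\mu_x^2\min\{1,mp_x\}\ge\frac{\beta^2}{2\sum_x\max\{p_x,1/m\}}\ge\frac{\beta^2m}{4n}.$$

Deleting an example with input $x$ changes $\theta$ by at most $2p_x/N_x$, where $N_x$ counts the occurrences of $x$. Given that example's input, $N_x-1$ is binomial with parameters $m-1$ and $p_x$, so
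$$\mathbb E\frac1{N_x^2}\le\mathbb E\frac2{N_x(N_x+1)}\le\frac2{m^2p_x^2}.$$
The Efron–Stein inequality gives $\operatorname{Var}\theta\le8/m$. By Chebyshev's inequality, with probability at least $1-\delta$ we have $\theta\ge\beta^2m/(4n)-\xi$, where $\xi=\sqrt{8/(m\delta)}$.

In (a), output $g$. Its excess risk is $(\rho\beta-\theta)/2$, and $\rho\beta-\beta^2m/(4n)\le\rho^2n/m$.

In (b), output $\lambda g$ with $\lambda=(\rho^2n/m)^{1/3}\le1$. Four times its excess risk is at most
$$2\rho\beta-2\lambda\theta+\lambda^2\le\frac{2\rho^2n}{\lambda m}+\lambda^2+2\xi=3\lambda^2+2\xi.\qquad∎$$

Fix a small $\rho$ and let $n$ grow. Excess risk equal to any fixed fraction of $\rho$ takes $O(\rho n)$ i.i.d. samples in (a) and $O(\sqrt\rho\,n)$ in (b). Transductive error below $\rho/4$ takes more than $n$. So the $1/\epsilon$ overhead cannot be reduced for general bounded losses, and a polynomial overhead is needed even for the squared loss. Since $n$ is arbitrary, additive terms that depend only on the accuracy and confidence cannot close the gap.

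## 5 Is Uniform Stability Possible at the Optimal Rate?

We return to proper learners and ask whether the average in Definition 3.1 can be replaced by a worst case. Two examples show that it cannot, and that Proposition 2.6 is optimal. Each bounds the sum of the consistency and stability rates of an arbitrary randomized algorithm. By (2) and Theorem 2.5, the same bounds hold for the sum of the AERM and stability rates.

**Example 5.1.** *There is a problem, learnable at rate $O(m^{-1/2})$, on which every uniform-LOO stable algorithm has $\epsilon_{\rm cons}(m)+\epsilon_{\rm loo}(m)=\Omega(m^{-1/3})$.*

*Proof.* For each $k\ge1$, take classification on $k$ inputs, together with a blank point $0_k$ and a hypothesis $\bot_k$ that abstains:
$$\mathcal H_k=\{\pm1\}^k\cup\{\bot_k\},\qquad\mathcal Z_k=(\{1,\dots,k\}\times\{\pm1\})\cup\{0_k\}.$$
Set $f(\sigma,(j,y))=I(\sigma_j\ne y)$ and $f(\sigma,0_k)=0$. Set $f(\bot_k,z)=1/k$ for all $z\in\mathcal Z_k$. The problem is the disjoint union over $k$, with loss 1 whenever the hypothesis and the point belong to different components.

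*Learnability.* Split the sample into two parts of size $n=\lfloor m/2\rfloor$. Let $h_k=\bot_k$ if $k^2>n$. Otherwise let $h_k$ minimize the empirical risk of the first part over $\mathcal H_k$.

We claim that $h_k$ has expected excess risk $O(n^{-1/2})$ relative to $\mathcal H_k$, uniformly in $k$. This is immediate when $k^2>n$. In the other case, resetting the loss outside $\mathcal Z_k$ to 0 changes neither $h_k$ nor its excess risk, and makes the optimal risk $F^*$ at most $1/k$. Empirical risk minimization over $M$ hypotheses has excess risk $O(\sqrt{F^*\ln M/n}+\ln M/n)$, by Bernstein's inequality and a union bound (see Boucheron et al., 2005). Here $\ln M\le2k\le2\sqrt n$, which proves the claim.

Output the $h_k$ with least empirical risk on the second part. The function $1-f(h_k,\cdot)$ vanishes outside $\mathcal Z_k$, so the variances of these empirical risks sum to at most $1/n$. Their largest deviation thus has expectation at most $n^{-1/2}$, and the rate follows.

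*Lower bound.* We use a hypercube argument, as in lower bounds for stable prediction (Dwork and Feldman, 2018). Put $k=\lceil m^{1/3}\rceil$ and $\kappa=m/k^2\le k$. For uniform $\omega\in\{\pm1\}^k$, define a measure $\nu_\omega$ on $\mathcal Z_k$ by
$$\nu_\omega(0_k)=2m,\qquad\nu_\omega(j,-1)=\kappa,\qquad\nu_\omega(j,1)=\kappa(1+\omega_j/2).$$
Its total mass is at most $5m$. Let $S$ contain an independent Poisson$(\nu_\omega(z))$ number of copies of each $z$, in random order. Given $\omega$ and its size, $S$ is an i.i.d. sample. It has fewer than $m$ blank points with probability at most $e^{-m/4}$.

Let $L_\omega(h)=\sum_z\nu_\omega(z)f(h,z)$. Every hypothesis satisfies
$$L_\omega(h)\ge k\kappa+\frac\kappa2\sum_{j=1}^k\omega_jf(h,(j,1)).$$
Indeed,equality holds on $\{\pm1\}^k$, and all other hypotheses have $L_\omega(h)\ge2m/k=2k\kappa$. Taking $h=\omega$ shows that $\mathbb E\inf_hL_\omega(h)\le3k\kappa/4$.

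Changing $\omega_j$ from $-1$ to $1$ inserts an independent Poisson$(\kappa)$ number of copies of $(j,1)$. If there are at least $m$ blanks, each insertion changes the algorithm's loss at $(j,1)$ by at most $\epsilon_{\rm loo}(m)$. With $\gamma=\epsilon_{\rm loo}(m)+e^{-m/4}$, we obtain
$$\mathbb E[\omega_jf(\mathbf A(S),(j,1))]\ge-\kappa\gamma/2.$$
Consequently,
$$5m\big(\epsilon_{\rm cons}(m)+e^{-m/4}\big)\ge\mathbb E\Big[L_\omega(\mathbf A(S))-\inf_hL_\omega(h)\Big]\ge\frac{k\kappa}4(1-\kappa\gamma).$$
Since $k\kappa=m/k$ and $\kappa\le k$, this gives $20\epsilon_{\rm cons}(m)+\epsilon_{\rm loo}(m)\ge1/k-21e^{-m/4}$. ∎

The learner in Example 5.1 relies on the optimal risk being small. One might still hope that uniform stability recovers every rate that uniform convergence provides, as it does up to logarithms for VC classes (Dagan and Feldman, 2020). The next example rules this out.

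Its construction uses the mod-2 homology cover of a graph. Arzhantseva et al. (2012) and Ostrovskii (2012) used such covers to embed graphs of large girth in Hilbert space and $\ell_1$. The final counting step is related to the failure of property A in these graphs (Willett, 2011).

**Example 5.2.** *There is a problem with*
$$\sup_{\mathcal D}\ \mathbb E\sup_h|F_S(h)-F(h)|=O(m^{-1/2})$$
*on which every uniform-RO stable algorithm has $\epsilon_{\rm cons}(m)+\epsilon_{\rm ro}(m)=\Omega(m^{-1/3})$. The same therefore holds for uniformly stable algorithms.*

We first construct the graphs and bound the complexity of a family of test points.

**Lemma 5.3.** *For every $q\ge1$ there is a finite 3-regular graph $\Gamma_q$ of girth greater than $8q$, whose vertices $u$ carry labels $(x_1(u),\dots,x_q(u))$, such that:*

1. *labels of adjacent vertices differ in exactly one coordinate;*
2. *vertices whose labels differ in at most $q/16$ coordinates are at distance at most $q$.*

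*Proof.* Take a finite 3-regular graph $G$ of girth greater than $8q$ (Erdős and Sachs, 1963). Color its edges independently and uniformly with $q$ colors. A path with $q$ edges uses at most $q/16$ colors with probability at most $2^q16^{-q}=8^{-q}$. It shares an edge with at most $q^22^{q-1}$ such paths, itself included. Since $e\,8^{-q}q^22^{q-1}\le1$, the Lovász local lemma gives a coloring in which every path with $q$ edges uses more than $q/16$ colors.

Fix a vertex $o$ of $G$. A vertex of $\Gamma_q$ is a set $u$ of edges of $G$ whose odd-degree vertices form the set $\{o\}\triangle\{b\}$, for some vertex $b=b(u)$. Join $u$ to $u\triangle\{e\}$ for each of the three edges $e$ at $b(u)$. The resulting graph is 3-regular. The map $b$ sends each of its cycles to a closed non-backtracking walk in $G$, so its girth exceeds $8q$.

Let $x_i(u)$ be the set of edges of color $i$ in $u$. Property 1 is immediate.

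For property 2, suppose $u\triangle v$ uses at most $q/16$ colors. Then it contains no path with $q$ edges, and hence no cycle. Its odd-degree vertices form the set $\{b(u)\}\triangle\{b(v)\}$. A forest with at most two odd-degree vertices has no edges or is a single path. So $u\triangle v$ is a path from $b(u)$ to $b(v)$ with fewer than $q$ edges, possibly none. Following this path leads from $u$ to $v$ in $\Gamma_q$. ∎

For each ordered pair $(v,w)$ of adjacent vertices of $\Gamma_q$, define the *branch*
$$T_{v,w}=\{u:\operatorname{dist}(u,w)\le q,\ \ \operatorname{dist}(u,v)=\operatorname{dist}(u,w)+1\}.$$

**Lemma 5.4.** *The functions $(v,w)\mapsto I(u\in T_{v,w})$, indexed by the vertices $u$ of the disjoint union of all the $\Gamma_q$, have VC dimension at most 14.*

*Proof.* Suppose $n$ pairs $(v_j,w_j)$ are shattered. Some vertex $u_0$ lies in all their branches. So the pairs belong to one graph $\Gamma_q$, and they and their branches lie in the ball of radius $2q$ around $u_0$. By the girth bound, this ball is a tree whose distances agree with those of $\Gamma_q$. Vertices outside it give the all-zero pattern.

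Consider the smallest subtree containing all the $v_j$ and $w_j$. Call a vertex of it special if it is one of these or has degree 3 in the subtree. There are at most $4n$ special vertices, and the remaining vertices form at most $4n$ paths. These single vertices and paths partition the subtree into at most $8n$ parts.

Fix a part, and consider the vertices $u$ whose nearest point in the subtree lies in it. Let $r$ be the distance from $u$ to that point, and $s$ the position of that point along the part. For each $j$, all these vertices lie on the same side of the edge $v_jw_j$. Moreover, $\operatorname{dist}(u,w_j)$ equals a constant plus either $r+s$ or $r-s$. The pattern of $u$ is therefore determined by comparing each of these two numbers with at most $n$ thresholds.

Thus $2^n\le8n(n+1)^2+1$, which forces $n\le14$. ∎

*Proof of Example 5.2.* The hypotheses are the vertices of all the graphs $\Gamma_q$. There are two kinds of data points, triples $(q,i,x)$ and adjacent pairs $(v,w)$, with losses
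$$f(u,(q,i,x))=1-q^{-1/2}I(u\in\Gamma_q,\ x_i(u)=x),\qquad f(u,(v,w))=I(u\in T_{v,w}).$$

*Uniform convergence.* Each $f(u,\cdot)$ is a sum of three functions on the countable set $\mathcal Z$.

- The first is the indicator of the triples, which does not depend on $u$.
- The second has $q$ nonzero values of size $q^{-1/2}$, so it has norm 1 in $\ell_2(\mathcal Z)$. Its deviation is at most the $\ell_2$ distance between $\mathcal D$ and the empirical distribution, whose expectation is at most $m^{-1/2}$.
- The third belongs to a class of VC dimension at most 14. A class of VC dimension $d$ has expected uniform deviation $O(\sqrt{d/m})$ (Boucheron et al., 2005).

Adding the three deviations proves the claimed rate.

*Lower bound.* Let $q=\lceil m^{2/3}\rceil$. We may assume $\epsilon_{\rm cons}(m)\le q^{-1/2}/160$, since otherwise there is nothing to prove. For $v\in\Gamma_q$, let $\mathcal D_v$ be uniform on the $q$ points $(q,i,x_i(v))$. Let $P_v$ be the law of the algorithm's output when $S\sim\mathcal D_v^m$.

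By Lemma 5.3, any hypothesis not within distance $q$ of $v$ has excess risk greater than $q^{-1/2}/16$ under $\mathcal D_v$. Markov's inequality gives
$$P_v\{u:\operatorname{dist}(u,v)\le q\}\ge9/10.\tag{6}$$

If $v$ and $w$ are adjacent, then $\mathcal D_w$ is obtained from $\mathcal D_v$ by moving mass $1/q$ from a point $z$ to a point $z'$. Let $\mathcal D_t=(1-t)\mathcal D_v+t\mathcal D_w$. For any test point $z^*$,
$$\frac d{dt}\,\mathbb E_{S\sim\mathcal D_t^m}f(\mathbf A(S),z^*)=\frac1q\sum_{i=1}^m\mathbb E\big[f(\mathbf A(S^{i\leftarrow z'}),z^*)-f(\mathbf A(S^{i\leftarrow z}),z^*)\big].$$
Comparing both terms with $f(\mathbf A(S),z^*)$ bounds the absolute value by $\eta:=2m\epsilon_{\rm ro}(m)/q$. Taking $z^*$ to be a pair, we get $|P_v(T)-P_w(T)|\le\eta$ for every branch $T$.

By the girth bound, the ball of radius $q$ around $v$ is contained in $T_{v,w}\cup T_{w,v}$. Hence (6) gives
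$$\frac9{10}\le P_v(T_{v,w})+P_v(T_{w,v})\le P_v(T_{v,w})+P_w(T_{w,v})+\eta.\tag{7}$$
The girth bound also makes the three branches $T_{v,w}$ at a vertex $v$ disjoint. So the average of $P_v(T_{v,w})$ over all ordered adjacent pairs is at most $1/3$.

Averaging (7) over these pairs yields $9/10\le2/3+\eta$. Therefore $\epsilon_{\rm ro}(m)\ge7q/(60m)\ge m^{-1/3}/10$. ∎

Shalev-Shwartz et al. (2010) gave problems where uniform stability certifies the rate $m^{-1/2}$ and uniform convergence fails. Example 5.2 separates the two methods in the other direction, by the largest margin that Proposition 2.6 allows.

## 6 Conclusions and Open Questions

We have shown that the cost of stability depends on whether it is averaged over the held-out point. With that average, every learnable problem has a stable always AERM at its optimal rate, even when stability is required on every dataset. For problems learnable at rate $m^{-1/2}$, uniform-LOO, uniform-RO and uniform stability can guarantee $m^{-1/3}$ and in general no better. For bounded losses, agnostic PAC and transductive learning have the same rates when the learners are proper, and their sample complexities can differ by a factor $1/\epsilon$ when they are not.

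Three questions remain. First, our algorithm is randomized, and we do not know whether a deterministic learner can always be made into a deterministic LOO stable AERM at the same rate. Second, our results do not decide the transductive question for improper learners under particular losses other than those of Example 4.4, notably the multiclass zero-one loss. Third, Example 5.2 tests stability at points that never occur in the sample. It is therefore possible that uniform-LOO stability is attainable at nearly the rate of uniform convergence on every problem.
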